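\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\title{Exact Convergence Regions of Iterated Best Response\\ for a Trusted Computation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the trusted computation game of Bopardikar, Speranzon and Langbort, a sensor fuses its own estimate with the output of a compromised computer, and an attacker steers the fused value toward a target. Those authors gave necessary conditions for Iterated Best Response (IBR) to converge from some initial condition (weak convergence), and sufficient conditions for it to converge from every non-trivial one (strong convergence). We give explicit necessary and sufficient conditions for both properties, in every dimension and for every mismatch between the players' means. We assume only that the sensor's estimate differs from its conditional mean, and we fix a tie-breaking rule. Let $\rho$ be the mismatch divided by the distance between the sensor's estimate and its mean. For $\rho\le1$, the targets giving weak convergence form a capsule and those giving strong convergence form a ball, each with a specified part of its boundary. In this range the fusion weight always has a limit, and its second iterate decides whether the sensor ends up discarding the computer's output. In dimension at least two the threshold is sharp. Whenever $\rho>1$, an open set of targets admits cycles of period two, and for each $\rho>1$ some game has cycles of all periods.
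\end{abstract}

\section{Introduction}

Small networked devices often gather more data than they can process, and so hand their computations to a larger machine. If that machine may have been tampered with, a device can keep a sample of the data, compute a rough but reliable answer from it, and combine the two answers.

Bopardikar, Speranzon and Langbort~\cite{BSL16} model this situation as a game. The sensor chooses the weight of a convex combination, and the attacker chooses the reported value. Since neither player knows all of the parameters, the two alternate best responses. The main results of~\cite{BSL16}, Theorems~4.4 and~4.6, are necessary conditions for weak convergence of this scheme and sufficient conditions for strong convergence. (All references to~\cite{BSL16} are to its arXiv version.) The gap between these conditions and the true convergence regions is examined there by simulation. For scalar outputs and equal means, exact conditions are given in~\cite{BSL15}. We know of no later work that narrows the gap in higher dimensions. This paper closes it.

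Our starting point is the observation of~\cite{BSL16} that the attacker's reports lie on a ray, so that the iteration is one-dimensional. We show that it is governed by a convex function, a ratio of a quadratic and an affine polynomial, clipped from below. Real quadratic rational maps have been studied in depth~\cite{Milnor,Filom}, and the principle that local stability can force global stability in such families is familiar from Singer's work on the Schwarzian derivative~\cite{Singer}. Here we use convexity and Coppel's theorem on maps without two-cycles~\cite{Coppel}, which lets us handle the clipping directly.

The work is also related to the study of best-response dynamics in duopolies, where cycles and chaos have long been known~\cite{Rand,Kopel}. Other games of trust in outsourced computation, with different strategy spaces, appear in~\cite{PFZ,NCM}.

\subsection{Main Contributions}

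Let $\hat y$ be the sensor's estimate, $\mu\ne\hat y$ the sensor's mean, $\zeta$ the attacker's mean and $y_A$ the attacker's target. Write $\rho=\norm{\zeta-\mu}/\norm{\hat y-\mu}$, and let $\B$ be the closed ball with diameter $[\mu,\hat y]$. The mismatch assumption of~\cite{BSL16} allows $\rho\le1/2$. With the tie-breaking rule of Section~\ref{sec:problem}, we make four contributions.

First, we characterize weak and strong convergence for all parameter values (Theorems~\ref{thm:weak} and~\ref{thm:strong}). For $\rho\le1$ the answer depends only on the segment $w(\alpha)=y_A+\alpha(\hat y-\zeta)$, $0\le\alpha<1$. Weak convergence holds if and only if this segment meets $\B$. Strong convergence holds if and only if its final portion lies in $\B$. These results also show that the conditions of~\cite{BSL16} need some corrections (Remark~\ref{rem:compare}).

Second, we determine which initial conditions lead to convergence (Theorem~\ref{thm:runs}). Outside an explicit set $\U$ of targets, which is empty when $\rho\le1$, the second iterate decides the outcome, and the limit is known in closed form. Inside $\U$, convergence requires landing exactly on a steady state.

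Third, we prove that in dimension at least two, cycles occur for some target if and only if $\rho>1$. Moreover, cycles of all periods already occur for $\rho$ arbitrarily close to $1$ (Theorem~\ref{thm:threshold}).

Fourth, we treat the case in which $\zeta$ is only known to lie in a ball about $\mu$ of radius at most $\norm{\hat y-\mu}$. We obtain the exact regions in closed form (Corollaries~\ref{cor:weak} and~\ref{cor:strong}), where~\cite{BSL16} estimates bounds on them by sampling. For $\rho<1$ we also give a linear rate in the interior of the strong convergence region (Corollary~\ref{cor:rate}).

\subsection{Paper Organization}

Section~\ref{sec:problem} recalls the game and the algorithm. Section~\ref{sec:eq} reduces the algorithm to a scalar map and locates the equilibria. Section~\ref{sec:conv} contains the convergence theorems and the sharpness of the threshold. Section~\ref{sec:equal} specializes to equal means, and Section~\ref{sec:conclusion} concludes.

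\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{BSL16}. The true output is $y\in\real^k$, and the sensor holds an estimate $\hat y$ of it. The attacker reports $\bar y\in\real^k$, and the sensor selects a weight $\alpha\in[0,1]$. Their respective costs are
\[
J_D=\E_y\big[\norm{\alpha\hat y+(1-\alpha)\bar y-y}^2\mid\hat y\big],\qquad
J_A=\E_{\hat y}\big[\norm{\alpha\hat y+(1-\alpha)\bar y-y_A}^2\big].
\]
Second moments are finite. The sensor's mean of $y$ given $\hat y$ is $\mu$, and the attacker's mean of $\hat y$ is $\zeta$. Set
\[
m=\hat y-\mu,\qquad \hat z=\hat y-\zeta,\qquad z_A=y_A-\zeta,\qquad \delta=\zeta-\mu,\qquad \rho=\norm{\delta}/\norm m.
\]
We assume throughout that $m\ne0$, since otherwise $\alpha=1$ is always optimal for the sensor.

Minimizing the two quadratic costs gives the best responses
\begin{equation}\label{eq:br}
\alpha^*(\bar y)=\min\Big\{1,\max\Big\{0,\,1-\frac{m^T(\hat y-\bar y)}{\norm{\hat y-\bar y}^2}\Big\}\Big\},
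\qquad
\bar y^*(\alpha)=\zeta+\frac{z_A}{1-\alpha},
\end{equation}
which are unique for $\bar y\ne\hat y$ and $\alpha<1$, respectively. At $\bar y=\hat y$ the sensor is indifferent. We break this tie by setting $\alpha^*(\hat y)=0$, which is the first applicable case of~\cite[(6)]{BSL16}. After the first iteration, the rule can matter only when $y_A,\hat y,\zeta$ are collinear.

\begin{algorithm}[h]
\caption{Iterated Best Response~\cite{BSL16}}\label{algo}
\begin{algorithmic}
\STATE The attacker chooses $\bar y_0$.
\FOR{$i=1,2,\dots$}
\STATE $\alpha_i=\alpha^*(\bar y_{i-1})$; exit if $\alpha_i=1$.
\STATE $\bar y_i=\bar y^*(\alpha_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the sequence $(\alpha_i)$ a \emph{run}, and set $\alpha_i=1$ for all $i$ after an exit. An initial condition is \emph{non-trivial} if $\alpha_1<1$. A run \emph{converges} if it has a limit in $[0,1)$, and \emph{collapses} if $\alpha_i\to1$. A \emph{cycle} is a non-constant periodic run. A \emph{steady state} is a pair $(\alpha,\bar y)$ with $\alpha<1$, $\alpha=\alpha^*(\bar y)$ and $\bar y=\bar y^*(\alpha)$.

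\begin{definition}[Weak and Strong Convergence]
For given $\hat y,\mu,\zeta,y_A$, Algorithm~\ref{algo} \emph{converges weakly} if the run from some non-trivial initial condition converges. It \emph{converges strongly} if the run from every non-trivial initial condition converges.
\end{definition}

These are the properties studied in~\cite[Theorems~4.4 and~4.6]{BSL16}. The versions that also quantify over $\zeta$ are treated in Corollaries~\ref{cor:weak} and~\ref{cor:strong}.

\section{Equilibrium Strategies}\label{sec:eq}

This section reduces Algorithm~\ref{algo} to a scalar recursion and finds its fixed points. With $o=(\mu+\hat y)/2$, let
\[
\B=\{x:\norm{x-o}\le\norm m/2\}=\{x:\norm{\hat y-x}^2\le m^T(\hat y-x)\},
\]
and define
\[
R(x)=\begin{cases}\norm{\hat y-x}^2/\big(m^T(\hat y-x)\big),& m^T(\hat y-x)>0,\\ 0,&x=\hat y,\\ \infty,&\text{otherwise.}\end{cases}
\]
Put $F(r)=R(\zeta+rz_A)$ and $T(r)=\max\{1,F(r)\}$, with $T(\infty)=\infty$. Only five inner products enter the analysis:
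\[
a=\norm{z_A}^2,\qquad b=z_A^T\hat z,\qquad c=\norm{\hat z}^2,\qquad p=m^T\hat z,\qquad q=m^Tz_A .
\]
They define the polynomials
\begin{gather*}
N(r)=\norm{\hat z-rz_A}^2=ar^2-2br+c,\qquad D(r)=p-qr,\\
P(r)=N(r)-rD(r)=(a+q)r^2-(2b+p)r+c .
\end{gather*}
Fixed points of $T$ are always understood to be finite.

\begin{lemma}[Scalar reduction]\label{lem:scalar}
Let $r_i=1/(1-\alpha_i)\in[1,\infty]$.
\begin{enumerate}
\item We have $r_1=\max\{1,R(\bar y_0)\}$ and $r_{i+1}=T(r_i)$. Every $r_1\in[1,\infty)$ arises from a non-trivial initial condition.
\item For $0<s<\infty$, $F(r)\le s$ if and only if $N(r)\le sD(r)$. If $0<F(r)<\infty$, then $D(r)>0$ and $F=N/D$ near $r$.
\item $F$ is convex and lower semicontinuous, and its restriction to the interval $\{F<\infty\}$ is continuous.
\item If $r_i$ has a finite limit, that limit is a fixed point of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
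By~\eqref{eq:br}, $1/(1-\alpha^*(\bar y))=\max\{1,R(\bar y)\}$ and $\bar y_i=\zeta+r_iz_A$. Also $R(\hat y-sm)=s$ for $s\ge0$. This gives (i), and (ii) follows from the definition of $R$. For (iii), note that
\[
R(x)=\sup_{u\in\real^k}\big\{2u^T(\hat y-x)-\norm u^2\,m^T(\hat y-x)\big\}
\]
is a supremum of affine functions, and that a lower semicontinuous convex function of one variable is continuous on its domain. For (iv), let $r_i\to r^*<\infty$. Lower semicontinuity and $F(r_i)\le r_{i+1}$ give $F(r^*)<\infty$, so continuity gives $T(r^*)=r^*$.
\end{proof}

When the attacker responds optimally to $\alpha<1$, the fused value is
\[
w(\alpha)=\alpha\hat y+(1-\alpha)\bar y^*(\alpha)=y_A+\alpha\hat z .
\]
For $r=1/(1-\alpha)$ we have $\hat y-w(\alpha)=(\hat z-rz_A)/r$. Hence
\begin{equation}\label{eq:Pw}
P(r)=r^2\big(\norm{w(\alpha)-o}^2-\norm m^2/4\big).
\end{equation}

\begin{theorem}[Equilibrium]\label{thm:eq}
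\leavevmode
\begin{enumerate}
\item The pair $(0,y_A)$ is a Nash equilibrium if and only if $y_A\in\B$. In that case it is a steady state.
\item For $0<\alpha<1$, the pair $(\alpha,\bar y^*(\alpha))$ is a Nash equilibrium if and only if $w(\alpha)\in\partial\B$. It is a steady state if and only if $w(\alpha)\in\partial\B\setminus\{\hat y\}$.
\end{enumerate}
\end{theorem}

Part (i) is~\cite[Theorem~3.1(i)]{BSL16}. Part (ii) refines the discriminant test given there, since $P$ must have a root greater than $1$, and not merely a real root.

\begin{proof}
We have $T(1)=1$ exactly when $R(y_A)\le1$, that is, when $y_A\in\B$. For $r>1$, we have $T(r)=r$ exactly when $P(r)=0$ and $N(r)\ne0$. By~\eqref{eq:Pw}, this says that $w(\alpha)\in\partial\B\setminus\{\hat y\}$. Finally, $N(r)=0$ means that $\bar y^*(\alpha)=w(\alpha)=\hat y$, and every weight is a best response to $\hat y$.
\end{proof}

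By Lemma~\ref{lem:scalar}(ii) and~\eqref{eq:Pw}, the set
\[
K=\{r\in[1,\infty):F(r)\le r\}=\{r\in[1,\infty):P(r)\le0\}
\]
corresponds to the weights $\alpha\in[0,1)$ with $w(\alpha)\in\B$. It is therefore a closed interval, and it contains all fixed points of $T$. When $K\neq\emptyset$, we write $r_-\le r_+\le\infty$ for its endpoints and set $\alpha_\pm=1-1/r_\pm$.

If $\hat z=0$, then $w$ is constant and $K$ is empty or equal to $[1,\infty)$. If $\hat z\ne0$, strict convexity of $\B$ gives
\begin{equation}\label{eq:interior}
P<0\text{ on }(r_-,r_+),\quad\text{so every fixed point of $T$ lies in }\{r_-,r_+\}.
\end{equation}
In that case $\alpha_\pm$ are obtained by clipping to $[0,1]$ the two roots of the quadratic equation $\norm{y_A+\alpha\hat z-o}^2=\norm m^2/4$.

\section{Convergence Analysis}\label{sec:conv}

We first identify the targets for which the iteration can overshoot. We then treat weak convergence, strong convergence and the sharpness of the threshold $\rho=1$.

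\subsection{Preliminary Geometric Results}

For $z_A\ne0$, define
\[
r_c=\frac{2b-p}{2a}.
\]
Direct expansion gives three identities. For the last one, use $c-2p=\norm\delta^2-\norm m^2$.
\begin{align}
\big[N(s)-rD(s)\big]-\big[N(r)-sD(r)\big]&=a(s-r)(r+s-2r_c),\label{eq:swap}\\
P'(r)&=2a(r-r_c)-2D(r),\label{eq:Pprime}\\
4a(r_c-1)&=(\rho^2-1)\norm m^2-\norm{\hat y+\zeta-2y_A}^2.\label{eq:rc}
\end{align}
In the collinear case $\hat z=\ell z_A$, we also have
\begin{equation}\label{eq:collinear}
N(r)=a(\ell-r)^2,\quad D(r)=q(\ell-r),\quad r_c=\ell\Big(1-\frac q{2a}\Big),\quad P(r_c)=\frac{\ell^2q^2(q-a)}{4a^2}.
\end{equation}

\begin{definition}[Unstable targets]\label{def:U}
Given $\hat y,\mu,\zeta$, let $\U$ be the set of targets $y_A\notin\B$ such that $z_A\ne0$, $r_c>1$, and one of the following holds:
\[
P(r_c)<0,\qquad\text{or}\qquad P(r_c)=0\text{ and $\hat z$ is a multiple of $z_A$}.
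\]
\end{definition}

By~\eqref{eq:rc}, every $y_A\in\U$ satisfies $\norm{\hat y+\zeta-2y_A}^2<(\rho^2-1)\norm m^2$. In particular,
\begin{equation}\label{eq:empty}
\U=\emptyset\quad\text{whenever }\rho\le1 .
\end{equation}

\begin{lemma}[Endpoints]\label{lem:ends}
Suppose that $K\ne\emptyset$.
\begin{enumerate}
\item If $z_A\ne0$, then $r_c\le r_+$, with equality only if $\hat z$ is a multiple of $z_A$.
\item If $y_A\notin\U$, or if $\hat z$ is not a multiple of $z_A$, then $r_-$ is a fixed point of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $r_+<\infty$. Then $P(r_+)=0$ and $P'(r_+)\ge0$, so~\eqref{eq:Pprime} gives
\[
a(r_+-r_c)\ge D(r_+)=N(r_+)/r_+\ge0 .
\]
If $r_c=r_+$, then $N(r_+)=0$, that is, $\hat z=r_+z_A$.

(ii) If $r_-=1$, it is a fixed point. Let $r_->1$, so that $y_A\notin\B$, $\hat z\ne0$, $P(r_-)=0$ and $P'(r_-)\le0$. Suppose that $r_-$ is not fixed. Then $N(r_-)=D(r_-)=0$, so $\hat z=r_-z_A$ and $z_A\ne0$. By~\eqref{eq:Pprime}, $r_c\ge r_->1$. By (i), $r_c\in K$, so $P(r_c)\le0$. Thus $\hat z$ is a multiple of $z_A$ and $y_A\in\U$.
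\end{proof}

The next lemma is the central step. It shows that Definition~\ref{def:U} detects overshooting.

\begin{lemma}[Overshoot]\label{lem:over}
\leavevmode
\begin{enumerate}
\item If $1\le r<s<\infty$, $F(r)=s$ and $F(s)\le r$, then $y_A\in\U$. In particular, $T$ has no orbit of period two when $y_A\notin\U$.
\item If $y_A\in\U$ and $N>0$ on $[1,\infty)$, then $T$ has an orbit of period two.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $r\notin K$ and $s\in K$, so $r_->1$. Hence $y_A\notin\B$ and $\hat z\ne0$. Since $F$ is not constant, $z_A\ne0$. Let $u=(r+s)/2>1$. We have $N(r)=sD(r)$ and $N(s)\le rD(s)$, so~\eqref{eq:swap} gives $u\le r_c$. By convexity,
\begin{equation}\label{eq:mid}
F(u)\le\tfrac12\big(F(r)+F(s)\big)\le u ,
\end{equation}
so $u\in K$. With Lemma~\ref{lem:ends}(i), we obtain $1<r_-\le u\le r_c\le r_+$, and therefore $P(r_c)\le0$.

It remains to show that $P(r_c)=0$ forces $\hat z$ to be a multiple of $z_A$. By~\eqref{eq:interior}, $r_c$ then equals $r_+$ or $r_-$. The first case is covered by Lemma~\ref{lem:ends}(i). In the second case $u=r_c$, so $P(u)=0$, and either $N(u)=0$ or $F(u)=u$. If $F(u)=u$, equality holds throughout~\eqref{eq:mid}, so $F(x)=2u-x$ on $[r,s]$. Then $N(x)=(2u-x)D(x)$ as polynomials, and $N(2u)=0$. Either way $N$ has a real zero, as required.

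An orbit $r<s$ of period two has $F(r)=s$ and $F(s)\le T(s)=r$, which gives the last assertion.

(ii) If $P(r_c)=0$, then~\eqref{eq:collinear} gives $q\in\{0,a\}$ and $\ell\in\{r_c,2r_c\}$, so $N$ vanishes at $\ell>1$. This is excluded. Hence $P(r_c)<0$ and $1<r_-<r_c$. Since $N(r_-)>0$, we have $F(r_-)=r_-$.

Let $r$ be the smallest point of $[1,r_-]$ with $r+F(r)\le2r_c$. It exists by lower semicontinuity, and $r<r_-$ because $F$ is continuous near $r_-$. Put $s=F(r)>r$. By~\eqref{eq:swap},
\[
N(s)-rD(s)=a(s-r)(r+s-2r_c)\le0 .
\]
If $r=1$, this gives $T(s)=1$. If $r>1$, then minimality and continuity of $F$ near $r$ give $r+s=2r_c$. Then $N(s)=rD(s)>0$, so $F(s)=r$. In both cases $\{r,s\}$ is an orbit of period two.
\end{proof}

\subsection{Weak Convergence}

Sweeping $\B$ along $-\hat z$ produces the half-open capsule
\[
\W=\{x-\alpha\hat z:\ x\in\B,\ 0\le\alpha<1\}.
\]
Note that $y_A\in\W$ if and only if $K\ne\emptyset$.

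\begin{theorem}[Weak Convergence]\label{thm:weak}
Algorithm~\ref{algo} converges weakly if and only if
\[
y_A\in\B\qquad\text{or}\qquad w(\alpha)\in\partial\B\setminus\{\hat y\}\ \text{ for some }\alpha\in(0,1).
\]
If $\rho\le1$, or if $y_A,\hat y,\zeta$ are not collinear, this condition is equivalent to $y_A\in\W$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scalar}(i) and (iv), weak convergence is equivalent to the existence of a fixed point of $T$. Theorem~\ref{thm:eq} turns this into the displayed condition. A fixed point lies in $K$. Conversely, under either additional hypothesis, Lemma~\ref{lem:ends}(ii) and~\eqref{eq:empty} show that $r_-$ is a fixed point whenever $K\ne\emptyset$.
\end{proof}

Theorem~\ref{thm:weak} does not say which runs converge. To determine this, we use Coppel's theorem~\cite{Coppel}: \emph{if a continuous map of a compact interval into itself has no orbit of period two, then each of its orbits converges to a fixed point.}

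\begin{theorem}[Outcome of a Run]\label{thm:runs}
Fix $\hat y,\mu,\zeta$. Then $\U\subseteq\W$, and the following hold.
\begin{enumerate}
\item If $y_A\notin\W$, every run collapses.
\item If $y_A\in\W\setminus\U$, a run converges if and only if $\alpha_2<1$ and $\alpha_2\le\alpha_+$. Its limit is then $\alpha_-$, unless $\alpha_2$ is itself the weight of a steady state. All other runs collapse.
\item If $y_A\in\U$, a run converges only if it reaches a steady state in finitely many iterations, and some run with a non-trivial initial condition does not converge.
\item For Lebesgue almost every $y_A\in\U$, the initial conditions $\bar y_0$ whose runs converge form a set of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
If $y_A\in\U$, then $r_c\in K$, so $y_A\in\W$.

(i) If $K=\emptyset$, then $T(r)>r$ for all finite $r\geq1$. The sequence $r_i$ increases, and by Lemma~\ref{lem:scalar}(iv) it has no finite limit. The same argument shows that, when $K\ne\emptyset$, any run with some $r_j>r_+$ collapses.

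(ii) By the preceding sentence, it suffices to consider runs with $r_2<\infty$ and $r_2\le r_+$. These also have $r_1\le r_+$.

Suppose first that $r_-=1$. Then $1\le T(r)\le r$ on $K$, so $r_i$ decreases to a fixed point. If $\hat z\ne0$, then by~\eqref{eq:interior} the limit is $1$, unless $r_2=r_+$ is fixed. If $\hat z=0$, then $F(r)=F(1)r$ for $r\geq1$, so either $1$ is the only fixed point or every point is fixed.

Now suppose that $r_->1$. Then $\hat z\ne0$, and $F(r_-)=r_-$ by Lemma~\ref{lem:ends}(ii). Let $M=\max\{r_1,r_2,r_-\}$, which lies in $K$, and let
\[
J=\{x\in[1,M]:F(x)\le M\}.
\]
By Lemma~\ref{lem:scalar}(iii), $J=[l,M]$ is a compact interval on which $T$ is continuous. It contains $r_1$ and $r_-$.

We claim that $T(J)\subseteq J$. Clearly $1\le T\le M$ on $J$, so we may assume $l>1$. Since $l\le r_-$, we have $F(l)\ge l>0$. Thus $F$ is continuous near $l$, and the minimality of $l$ gives $F(l)=M$. Suppose that $F(s)<l$ for some $s\in J$. Then $s\in K$ and $s\ne r_-$, so $r_-<s\le M$. The intermediate value theorem gives $r\in[l,r_-)$ with $F(r)=s$. Now $F(s)<l\le r<s$, which contradicts Lemma~\ref{lem:over}(i). This proves the claim.

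By Lemma~\ref{lem:over}(i) and Coppel's theorem, $r_i$ converges to a fixed point in $J$. If the limit is not $r_-$, then it is $r_+$ by~\eqref{eq:interior}, and so $M=r_+$. In that case $r_1$ or $r_2$ equals the fixed point $r_+$, and hence $r_2=r_+$.

(iii) Here $r_->1$ and $\hat z\ne0$. Near any fixed point $x\in\{r_-,r_+\}$ we have $T=F=N/D$. By~\eqref{eq:Pprime},
\[
T'(x)=1+\frac{P'(x)}{D(x)}=-1+\frac{2a(x-r_c)}{D(x)} .
\]
Suppose that $P(r_c)<0$, so that $r_-<r_c<r_+$. If $r_-$ is fixed, then $T'(r_-)<-1$. If $r_+$ is fixed, then $P$ changes sign there. As $P$ has degree at most two, this root is simple, and $T'(r_+)>1$.

Suppose instead that $P(r_c)=0$. Then~\eqref{eq:collinear} applies with $q\in\{0,a\}$. If $q=0$, then $D\equiv0$ and there is no fixed point. If $q=a$, the only fixed point is $r_c$, and $T(r)=2r_c-r$ near it.

In all cases, $|T(r)-x|\ge|r-x|$ near each fixed point $x$. An orbit converging to $x$ is therefore eventually equal to $x$.

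If $N>0$ on $[1,\infty)$, Lemma~\ref{lem:over}(ii) provides a run that does not converge. Otherwise $\hat z=\ell z_A$ with $\ell\geq1$, and $\ell\ne1$ because $y_A\notin\B$. By~\eqref{eq:collinear}, $F=\infty$ on at least one side of $\ell$, so some run exits at its second iteration.

(iv) Suppose that the orbit of $1$ converges. Since $1$ is not fixed, the orbit never returns to $1$, and so it obeys $\phi_0=1$ and $\phi_{j+1}=N(\phi_j)/D(\phi_j)$ with non-zero denominators. By (iii), $P(\phi_j)=0$ for some $j$.

Each $P(\phi_j)$ is a rational function of $z_A$ that is well defined and not identically zero. Indeed, for $z_A=-tm$ with $t$ large, both $D$ and $P$ are positive on $[1,\infty)$. Hence the orbit of $1$ fails to converge for almost every $y_A\in\U$.

For such a target, a convergent orbit avoids $1$ and lands on one of at most two fixed points. Every $s>1$ has at most two preimages under $T$, since $N-sD$ has degree two. So only countably many values of $r_1$ give convergence, and all of them exceed $1$. Each of the corresponding level sets of $R$ is contained in a sphere.
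\end{proof}

The sensor does not know $\zeta$. For $0\le\varrho\le1$, let $\mathcal C_\varrho=\{\zeta:\norm{\zeta-\mu}\le\varrho\norm m\}$. The uncertainty set of~\cite[Assumption~4.1]{BSL16} corresponds to $\varrho=\epsilon/(1+\epsilon)$ with $\epsilon\in[0,1]$.

\begin{corollary}[Weak Convergence with Unknown $\zeta$]\label{cor:weak}
Let $0\le\varrho\le1$. Algorithm~\ref{algo} converges weakly for some $\zeta\in\mathcal C_\varrho$ if and only if
\[
\norm{y_A-o+\alpha m}\le\big(\tfrac12+\alpha\varrho\big)\norm m\quad\text{for some }\alpha\in[0,1).
\]
The closure of this set of targets is the convex hull of $\B$ and the closed ball with center $o-m$ and radius $(\frac12+\varrho)\norm m$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:weak}, and minimize the norm of $w(\alpha)-o=y_A-o+\alpha m-\alpha\delta$ over $\norm\delta\le\varrho\norm m$. The centers and radii of the resulting balls are affine in $\alpha$, which gives the convex hull.
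\end{proof}

\subsection{Strong Convergence}

The relevant condition is that $w(\alpha)\in\B$ for all $\alpha<1$ sufficiently close to $1$. Equivalently, $P(r)\le0$ for all large $r$. In terms of the coefficients of $P$, this reads
\begin{equation}\label{eq:S}
a+q<0,\qquad\text{or}\qquad a+q=0\ \text{ and }\ \big(2b+p>0\text{ or }\hat z=0\big).
\end{equation}
Since $a+q=\norm{y_A-\zeta+m/2}^2-\norm m^2/4$, condition~\eqref{eq:S} describes the open ball with diameter $[\zeta-m,\zeta]$, together with an open hemisphere of its boundary (the whole boundary if $\hat z=0$).

\begin{theorem}[Strong Convergence]\label{thm:strong}
Algorithm~\ref{algo} converges strongly if and only if all of the following hold:
\begin{enumerate}
\item condition~\eqref{eq:S};
\item $m^T(\hat y-y_A)>0$ or $y_A=\hat y$;
\item $y_A\notin\U$.
\end{enumerate}
If $\rho\le1$, then strong convergence is equivalent to~\eqref{eq:S} alone.
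\end{theorem}

\begin{proof}
Condition (i) says that $K\ne\emptyset$ and $r_+=\infty$. Condition (ii) says that $F(1)<\infty$. Recall that every $r_1\in[1,\infty)$ can occur. If (i) fails, runs with large $r_1$ collapse. If (ii) fails, the run with $r_1=1$ exits. If (iii) fails, Theorem~\ref{thm:runs}(iii) gives a run that does not converge.

Conversely, (i) and (ii) show that $F$ is finite at $1$ and at all large $r$. By convexity it is finite on $[1,\infty)$. Hence every non-trivial initial condition has $r_2<\infty=r_+$, and Theorem~\ref{thm:runs}(ii) applies.

Finally, let $\rho\le1$. Then (iii) holds by~\eqref{eq:empty}. Also $c\le2p$, so $F(0)\le2$. Together with (i) and convexity, this implies (ii).
\end{proof}

\begin{corollary}[Rate]\label{cor:rate}
Let $\rho<1$ and $a+q<0$. Put $\lambda=a/|q|<1$ and $\bar y_\infty=\bar y^*(\alpha_-)$. For every non-trivial initial condition and every $i\ge1$,
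\[
\norm{\bar y_{i+1}-\bar y_\infty}\le\max\{\lambda,\rho\}\,\norm{\bar y_i-\bar y_\infty}.
\]
\end{corollary}

\begin{proof}
Here $p>0>q$, so $F$ is finite and convex on $[0,\infty)$. As $F(r)/r\to\lambda$, every chord of $F$ has slope at most $\lambda$. If $r_-=1$, then $F(1)\le1$, and so $0\le T(r)-1\le\lambda(r-1)$ for $r\ge1$.

If $r_->1$, then $F(r_-)=r_-$. With $t=m^T\delta/\norm m^2\ge-\rho$, we have
\[
(1+\rho)p-c=(1-\rho)(\rho+t)\norm m^2\ge0,
\]
so $F(0)\le1+\rho$. By convexity, the chord between $r_-$ and any other $r\ge1$ has slope at least $(r_--F(0))/r_-\ge-\rho$. Clipping at $1$ does not increase the distance to $r_-$.

In both cases $|T(r)-r_-|\le\max\{\lambda,\rho\}|r-r_-|$. The claim follows from $\bar y_i-\bar y_\infty=(r_i-r_-)z_A$.
\end{proof}

\begin{corollary}[Strong Convergence with Unknown $\zeta$]\label{cor:strong}
Let $0\le\varrho\le1$ and $e=y_A-o+m$. Algorithm~\ref{algo} converges strongly for every $\zeta\in\mathcal C_\varrho$ if and only if
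\[
\norm e<\big(\tfrac12-\varrho\big)\norm m,\qquad\text{or}\qquad
\norm e=\big(\tfrac12-\varrho\big)\norm m\ \text{ and }\ m^Te>-\varrho\norm m\norm e .
\]
In particular, such targets exist if and only if $\varrho<1/2$.
\end{corollary}

\begin{proof}
We check~\eqref{eq:S}, using
\[
a+q=\norm{e-\delta}^2-\norm m^2/4,\qquad 2b+p=2(m-\delta)^T(e-\delta).
\]
The maximum of $\norm{e-\delta}$ over $\norm\delta\le\varrho\norm m$ is $\norm e+\varrho\norm m$. This settles all cases except $\norm e=(\frac12-\varrho)\norm m$. In that case $\varrho\le1/2$, so $\hat z\ne0$. If $e\ne0$, the only maximizer is $\delta=-\varrho\norm m e/\norm e$, and there $2b+p$ has the sign of $m^Te+\varrho\norm m\norm e$. If $e=0$, then $\varrho=1/2$, and $\delta=m/2$ violates~\eqref{eq:S}.
\end{proof}

\begin{remark}[Comparison with the earlier conditions]\label{rem:compare}
Write $\Proj(m,x)$ for the projection of $m$ onto the direction of $x$. The sufficient condition of~\cite[Theorem~4.6]{BSL16} is
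\begin{equation}\label{eq:old}
q\le0,\qquad \norm{z_A}\le\min\{\norm{\Proj(m,z_A)},\ \norm{\Proj(m,y_A-\hat y)}\}.
\end{equation}
The inequality $q\le0$ and the first bound together say that $a+q\le0$. The following examples have $\mu=(0,0)$ and $\hat y=(1,0)$. The first shows that Theorem~\ref{thm:strong} covers more targets than~\eqref{eq:old}. The others show where our results disagree with the statements in~\cite{BSL16}.
\begin{enumerate}
\item For $\zeta=(0,\frac12)$ and $y_A=(-0.99,\frac12)$, we have $\rho=1/2$ and $a+q<0$, so convergence is strong. The second bound in~\eqref{eq:old} fails.

\item For $\zeta=\mu$ and $y_A=(-1,0)$, condition~\eqref{eq:old} holds with equality in the second part. However, $T(r)=r+1$, and every run collapses. Part of the boundary must therefore be excluded, as in~\eqref{eq:S}.

\item For $0<x\le1/4$, let $t=\sqrt{x(2-x)}$, $y_A=(1-x,t)$ and $\zeta=(1,4t/3)$. Then $q=-x$ and $a=x(2+8x)/9<x/2=\norm{\Proj(m,y_A-\hat y)}^2$, so~\eqref{eq:old} holds strictly. However, $F(1)=2$ and $F(2)=(4+16x)/9<1$, so the weights can alternate between $0$ and $1/2$. Here $\rho^2=1+16t^2/9$ tends to $1$ as $x\to0$. Thus~\eqref{eq:old} must be accompanied by a mismatch bound, and the constant $1$ in the last assertion of Theorem~\ref{thm:strong} cannot be increased when $k\ge2$.

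\item For $\zeta=(-\frac12,0)$ and $y_A=(\frac3{10},\frac{12}{25})$, we have $\rho=1/2$, and $\alpha=\frac1{25}$, $\bar y=(\frac13,\frac12)$ is a steady state. The points $\zeta$ and $\mu$ lie on the same side of the line through $\hat y$ and $y_A$, yet
\[
\norm{z_A}^2=0.8704>0.49/0.7204=\norm{\Proj(m,\hat y-y_A)}^2 .
\]
So the condition of~\cite[Theorem~4.4(iii)]{BSL16} is not always necessary when $\zeta\ne\mu$.
\end{enumerate}
\end{remark}

\subsection{The Mismatch Threshold}

We now show that $\rho=1$ marks the onset of cycles, and that complicated behavior is possible immediately beyond it. We use the theorem of Li and Yorke~\cite{LY}: \emph{if a continuous map $f$ of an interval into itself has a point $x$ with $f^3(x)\ge x>f(x)>f^2(x)$, then it has periodic points of every least period.}

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item If $\rho\le1$, then for every target, every run converges or collapses.
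\item If $k\ge2$ and $\hat y,\mu,\zeta$ satisfy $\rho>1$, then a non-empty open set of targets lies in $\U$ and admits cycles of period two.
\item For every $k\ge2$ and $\rho>1$, some game with mismatch $\rho$ has periodic runs of every least period.
\item For every $k\ge3$, $\rho>1$ and $\sigma\in(0,4]$, there are a game with mismatch $\rho$ and a number $L\ge1$ such that $x_i=L+1-r_i$ satisfies $x_{i+1}=\sigma x_i(1-x_i)$ along every run with a non-trivial initial condition. Every $x_1\in[0,1]$ occurs.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from~\eqref{eq:empty} and Theorem~\ref{thm:runs}.

(ii) The point $x=o+\delta/(2\rho)$ lies on $\partial\B$ and satisfies
\[
\norm{\hat y+\zeta-2x}^2=(\rho-1)^2\norm m^2<(\rho^2-1)\norm m^2 .
\]
Since $k\ge2$, we may move $x$ slightly along $\partial\B$ so that it is off the line through $\hat y$ and $\zeta$, while $\norm{\hat y+\zeta-2x}^2$ stays below $(\rho^2-1)\norm m^2$. For $y_A=x$, identity~\eqref{eq:rc} and Lemma~\ref{lem:ends}(i) give $r_-=1<r_c<r_+$. Hence $P(r_c)<0$ by~\eqref{eq:interior}.

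The conditions $r_c>1$ and $P(r_c)<0$, and the linear independence of $\hat z$ and $z_A$, persist for all targets near $x$. Those outside $\B$ therefore belong to $\U$, and Lemma~\ref{lem:over}(ii) applies to them.

(iii) We omit coordinates that are zero. Take $m=(1,0)$, $\hat z=(\eta,\xi)$ and $z_A=(0,\xi/2)$, where $0<\eta\le1$ and $\xi^2=\rho^2-(1-\eta)^2$. Then $\norm{m-\hat z}=\rho$ and
\[
F(r)=\eta+\frac{\xi^2}{4\eta}(r-2)^2 .
\]
Since $\xi^2\ge\rho^2-1$, for small $\eta$ we have $T(1)=T(3)\ge3$ and $T(2)=1$. Choose $x\in(2,3)$ with $T(x)=2$. Then $T^3(x)\ge x>T(x)>T^2(x)$, and the Li--Yorke theorem applies on $[1,\infty)$.

(iv) Choose $L\ge1$ so large that $\Lambda=(L+1)(1+\sigma L)\ge\rho^2+1$, and let $\eta=(\rho^2-1)/(\Lambda-2)\in(0,1]$. Take $m=(1,0,0)$ and
\[
z_A=\big(0,\sqrt{\sigma\eta},0\big),\qquad
\hat z=\Big(\eta,\ (L+\tfrac12)\sqrt{\sigma\eta},\ \sqrt{\eta\,(L+1-\sigma/4-\eta)}\Big).
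\]
Then $D\equiv\eta$ and
\[
F(r)=\sigma\big(r-L-\tfrac12\big)^2+L+1-\sigma/4\ge1,
\]
so $T=F$. Since $c=\eta F(0)=\eta\Lambda$, we get $\norm{m-\hat z}^2=1+\eta(\Lambda-2)=\rho^2$. Substituting $r=L+1-x$ gives the stated recursion, and Lemma~\ref{lem:scalar}(i) gives the last assertion.
\end{proof}

\begin{remark}[Adaptive targets]
The conclusion of~\cite{BSL16} asks what happens when the target depends on the sensor's weight. For an affine rule $y_A+\alpha u$, the attacker's response is $(y_A-\alpha(\zeta-u))/(1-\alpha)$. All of our results therefore apply with $\zeta$ replaced by $\zeta-u$. In particular, the regime $\rho>1$ can arise even when the two means agree.
\end{remark}

\section{A Special Case: Equal Means}\label{sec:equal}

When $\zeta=\mu$, both regions are symmetric about the line through $\mu$ and $\hat y$. Write $y_A=\mu+xm+y_\perp$ with $m^Ty_\perp=0$, and let $t=\norm{y_\perp}/\norm m$. For $t\le1/2$, put $s=\sqrt{1/4-t^2}$.

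\begin{corollary}[Exact Conditions with $\zeta=\mu$]
Suppose that $\zeta=\mu$.
\begin{enumerate}
\item Algorithm~\ref{algo} converges weakly if and only if $t\le\frac12$ and $-\frac12-s<x\le\frac12+s$.
\item It converges strongly if and only if $t\le\frac12$ and $-\frac12-s<x\le-\frac12+s$.
\item Under the condition in (i), a run with $\alpha_2<\min\{1,\frac12-x+s\}$ converges to $\max\{0,\frac12-x-s\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $\hat z=m$, so $w(\alpha)\in\B$ if and only if $t\le\frac12$ and $|x+\alpha-\frac12|\le s$. Apply Theorems~\ref{thm:weak}, \ref{thm:strong} and~\ref{thm:runs}(ii), together with~\eqref{eq:interior}.
\end{proof}

In the plane, the weak convergence region has area $(1+\pi/4)\norm m^2$, and the strong convergence region has area $(\pi/4)\norm m^2$. Up to boundary points, the latter agrees with the sufficient condition of~\cite[Corollary~5.2]{BSL16}, which is thus also necessary.

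\section{Conclusion and Future Directions}\label{sec:conclusion}

We have determined the weak and strong convergence regions of Iterated Best Response for the trusted computation game, for every dimension and every mismatch. When $\norm{\zeta-\mu}\le\norm{\hat y-\mu}$, the regions are a capsule and a ball, and no run oscillates indefinitely without a limit. In dimension at least two, this bound on the mismatch is the exact threshold for cycles.

Several questions remain open. For targets in $\U$, we have shown that convergence is exceptional, but we have not classified the attractors. It would also be of interest to treat targets that depend nonlinearly on the weight, and sensors that draw a fresh sample at each iteration. In those settings the reports need not stay on one ray, or the scalar map changes with time, so further ideas are required.

\begin{thebibliography}{99}

\bibitem{BSL16} S.~D. Bopardikar, A.~Speranzon and C.~Langbort. Convergence analysis of iterated best response for a trusted computation game. arXiv:1611.02329, 2016.

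\bibitem{BSL15} S.~D. Bopardikar, A.~Speranzon and C.~Langbort. Trusted computation with an adversarial cloud. In \emph{American Control Conference}, 2015.

\bibitem{Coppel} W.~A. Coppel. The solution of equations by iteration. \emph{Proceedings of the Cambridge Philosophical Society}, 51:41--43, 1955.

\bibitem{Filom} K.~Filom. Monotonicity of entropy for real quadratic rational maps. arXiv:1901.03458, 2019.

\bibitem{Kopel} M.~Kopel. Simple and complex adjustment dynamics in Cournot duopoly models. \emph{Chaos, Solitons \& Fractals}, 7:2031--2048, 1996.

\bibitem{LY} T.-Y. Li and J.~A. Yorke. Period three implies chaos. \emph{American Mathematical Monthly}, 82:985--992, 1975.

\bibitem{Milnor} J.~Milnor. Remarks on quadratic rational maps. arXiv:math/9209221, 1992.

\bibitem{NCM} H.~Akbari Nodehi, V.~R. Cadambe and M.~A. Maddah-Ali. Game of coding: beyond honest-majority assumptions. arXiv:2401.16643, 2024.

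\bibitem{PFZ} J.~Pawlick, S.~Farhang and Q.~Zhu. Flip the cloud: cyber-physical signaling games in the presence of advanced persistent threats. arXiv:1507.00576, 2015.

\bibitem{Rand} D.~Rand. Exotic phenomena in games and duopoly models. \emph{Journal of Mathematical Economics}, 5:173--184, 1978.

\bibitem{Singer} D.~Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM Journal on Applied Mathematics}, 35:260--267, 1978.

\end{thebibliography}

\end{document}
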